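\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\xo}{{\mathring{\xi}}}

\title{A Short Proof of Critical Point Tracking for Minimum Energy State Estimation of Embedded Systems with Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum energy observers are commonly derived by differentiating a nonlinear partial differential equation for the value function.
Van Goor and Mahony took this route for systems on a group orbit whose dynamics and outputs are linear in embedding coordinates.
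They showed that their observer tracks a critical point of the value function restricted to the orbit, for as long as its correction term solves a certain linear equation.
This paper proves the same theorem directly from the cost functional, using one linear ordinary differential equation and one integration by parts.
The proof needs neither the Hamilton-Jacobi-Bellman equation nor a Riccati equation, and it establishes the regularity of the value function along the way.
It covers all locally integrable velocities and correction terms, with the remaining data measurable and locally bounded.
An example on the circle shows that the correction equation need not be solvable for all time, and that the critical point need not be a minimum.
\end{abstract}

\section{Introduction}

Many estimation problems in robotics and navigation concern a state, such as a bearing or a unit quaternion, that obeys linear equations but is confined to a curved subset of Euclidean space.
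Minimum energy filtering \cite{mortensen} scores each candidate state by the least disturbance energy needed to reconcile it with the measurements, and a state constraint can be imposed by restricting this value function.
Aguiar and Hespanha \cite{aguiar} built a minimum energy estimator that respects quadratic constraints.
Van Goor and Mahony \cite{vgm} treated the orbits of an arbitrary matrix Lie-group.
Their main theorem \cite[Theorem 4.1]{vgm} gives an equation for the correction term of an observer on the group under which the estimate remains a constrained critical point of the value function.

The proof in \cite{vgm} starts from the Hamilton-Jacobi-Bellman (HJB) equation, taking smoothness of the value function for granted.
It differentiates this equation once for the gradient and again for the Hessian, and appeals to the Cauchy-Kowalevski theorem to show that the Hessian does not depend on the state.
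These steps could be replaced by a deterministic treatment of the Kalman filter, based on completion of squares \cite{willems} or on reduction to a regulator problem \cite{bamieh}.
One must then introduce a Riccati equation, show that its solution does not escape in finite time, and verify that it describes the value function.

In this paper, we work instead with the linear equations for an optimal trajectory and its costate.
The tools are classical.
The costate equations of least squares estimation go back to Bryson and Frazier \cite{brysonfrazier}, and their sufficiency for optimality is a standard convexity argument \cite{mangasarian}.
Expressing the Hessian as a quotient of solutions of a linear system is the device of Radon \cite{radon}, used in filtering by Kalman and Bucy \cite{kalmanbucy}.
Differentiating an affine relation between state and costate is the sweep method \cite{brysonho}; see also \cite[\S 2]{bamieh}.
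We claim none of these ideas as new, and we prove everything that we need from them.

The paper makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem 4.1]{vgm} and its converse, under the integrability assumptions of Section \ref{sec:problem}.
A single identity shows that optimal trajectories exist, that the value function is quadratic, and that its gradient is the costate.
The theorem follows by differentiating along the optimal trajectory through the origin of the orbit, where the derivative of the Hessian drops out.
\item We show by example that solvability of the correction equation must remain a hypothesis, and that `critical point' cannot be replaced by `minimum' in the conclusion.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \cite{vgm}.
Write $\mathbb{S}_+(m)$ for the symmetric positive-definite $m \times m$ matrices, and $\vert v \vert_A^2 := \langle A v, v \rangle$ for $A \in \mathbb{S}_+(m)$.
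Let $\grpG \leq \mathbf{GL}(m)$ be a matrix Lie-group with Lie-algebra $\gothg$, and fix a linear isomorphism $\cdot^\vee : \gothg \to \R^d$.
Each $\xi \in \R^m$ determines matrices $\Upsilon_\xi, \overline{\Upsilon}_\xi \in \R^{m \times d}$ through
\begin{align}\label{eq:action}
\Upsilon_\xi \Delta^\vee &= \Delta \xi, &
\overline{\Upsilon}_\xi \Delta^\vee &= \Delta^\top \xi, &
&\text{for all } \Delta \in \gothg.
\end{align}

Time ranges over $[0,T)$, where $0 < T \leq \infty$.
We use the basic existence theorem for a linear equation $\dot{x} = A_t x + b_t$ with locally integrable coefficients:
each initial value gives exactly one locally absolutely continuous solution on all of $[0,T)$, and it has the form $x(t) = \Phi(t) x(0) + x_0(t)$.
In particular, there is a single null set of times outside which every solution is differentiable and satisfies the equation.
For continuous coefficients this set is empty.

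\section{Problem Description}
\label{sec:problem}

Fix an \emph{origin} $\xo \in \R^m$.
The state space is its orbit $\calM = \grpG \xo$, whose tangent space at the origin is
\begin{align}\label{eq:tangent}
\mathrm{T}_\xo \calM = \gothg \, \xo = \operatorname{im} \Upsilon_\xo.
\end{align}
The system to be observed is $\dot{\xi} = -U_t \xi$, $y = C_t \xi$, with known $U_t \in \gothg$ and $C_t \in \R^{n \times m}$.

\subsection{Error System}

The observer has state $\hat{X} \in \grpG$ and \emph{correction term} $\Delta(t) \in \gothg$, and evolves by
\begin{align}\label{eq:observer}
\dot{\hat{X}} &= \hat{X} U_t + \Delta \hat{X}, & \hat{X}(0) \xi_0 &= \xo,
\end{align}
where $\xi_0 \in \calM$ is the initial estimate.
Its estimate at time $t$ is $\hat{\xi}(t) = \hat{X}(t)^{-1} \xo$.
Abbreviate $\bar{C}_t := C_t \hat{X}(t)^{-1}$.
The error $e = \hat{X} \xi$ is modelled, with unknown disturbances $\mu \in \R^l$ and $\nu \in \R^n$ and a known matrix $B_t \in \R^{m \times l}$, by
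\begin{align}\label{eq:error}
\dot{e} &= \Delta e + B_t \mu, & y &= \bar{C}_t e + \nu.
\end{align}
A \emph{trajectory} on $[0,t]$ is a solution $w = (e, \mu, \nu)$ of \eqref{eq:error} with $e$ absolutely continuous and $\mu, \nu$ square-integrable.
As in \cite{vgm}, $e$ may take any value in $\R^m$, and the signals $\Delta$, $\hat{X}$ and $y$ are held fixed when trajectories are varied.

\subsection{Minimum Energy Filtering}

Given gains $H_0 \in \mathbb{S}_+(m)$, $Q_t \in \mathbb{S}_+(l)$ and $R_t \in \mathbb{S}_+(n)$, the \emph{cost functional} and \emph{value function} are
\begin{align}
\calJ_t(w) &:= \frac{1}{2} \vert e(0) - \xo \vert_{H_0}^2
+ \frac{1}{2} \int_0^t \left( \vert \mu \vert_{Q_\tau}^2 + \vert \nu \vert_{R_\tau}^2 \right) \td \tau, \label{eq:cost} \\
V_t(x) &:= \inf \left\{ \calJ_t(w) \;\middle\vert\; w \text{ is a trajectory with } e(t) = x \right\}. \label{eq:value}
\end{align}
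The regularity of the data is left implicit in \cite{vgm}.
Throughout, we assume only that $U$ and $\Delta$ are locally integrable, and that $y, B, C, Q, Q^{-1}, R$ are measurable and locally bounded.

An \emph{extremal} is a solution $(e,p)$ of the linear system
\begin{subequations}\label{eq:extremal}
\begin{align}
\dot{e} &= \Delta e + B_t Q_t^{-1} B_t^\top p, \\
\dot{p} &= -\Delta^\top p + \bar{C}_t^\top R_t (\bar{C}_t e - y), \qquad p(0) = H_0 (e(0) - \xo).
\end{align}
\end{subequations}
There is exactly one extremal for each $e(0) \in \R^m$, and it exists on all of $[0,T)$.
We regard it as a trajectory by setting $\mu = Q_t^{-1} B_t^\top p$ and $\nu = y - \bar{C}_t e$.
The following lemma, proved in the Appendix, identifies the \emph{costate} $p$ with the gradient of the value function.

\begin{lemma}\label{lem:costate}
For each $t$, every point of $\R^m$ is the value $e(t)$ of exactly one extremal, and $V_t$ is a quadratic polynomial.
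Its Hessian $H(t) \in \mathbb{S}_+(m)$ and its gradient at the origin $\eta(t) := \nabla V_t(\xo)$ are locally absolutely continuous in $t$.
Every extremal satisfies
\begin{align}\label{eq:costate}
p(t) = \nabla V_t(e(t)) = \eta(t) + H(t) (e(t) - \xo).
\end{align}
\end{lemma}

\section{Observer Design}

The `if' part of the next statement is the theorem of van Goor and Mahony \cite[Theorem 4.1]{vgm}.
The group may be non-compact, its action need not be free, and the matrix $P$ may be singular.

\begin{theorem}\label{thm:main}
Consider the observer \eqref{eq:observer} under the assumptions of Section \ref{sec:problem}, and let
$P := \Upsilon_\xo^\top H \Upsilon_\xo + \Upsilon_\xo^\top \overline{\Upsilon}_\eta$.
Then $\xo$ is a critical point of $V_t \vert_\calM$ for every $t \in [0,T)$ if and only if
\begin{align}\label{eq:correction}
P \Delta^\vee = \Upsilon_\xo^\top \left( \hat{X}^{-\top} C_t^\top R_t (C_t \hat{X}^{-1} \xo - y) - H B_t Q_t^{-1} B_t^\top \eta \right)
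\end{align}
for almost every $t \in [0,T)$.
\end{theorem}

\begin{proof}
Fix a time $t$ at which $H$ and $\eta$ are differentiable and all extremals satisfy \eqref{eq:extremal}; this excludes only a null set.
Differentiate \eqref{eq:costate} at $t$ along the extremal with $e(t) = \xo$.
The term $\dot{H}(e - \xo)$ vanishes and $p(t) = \eta(t)$, so
\begin{align}\label{eq:eta}
\dot{\eta} = \dot{p} - H \dot{e}
= \bar{C}_t^\top R_t (\bar{C}_t \xo - y) - H B_t Q_t^{-1} B_t^\top \eta - (H \Delta \xo + \Delta^\top \eta).
\end{align}
We finish as in \cite{vgm}.
By \eqref{eq:action}, $\Upsilon_\xo^\top (H \Delta \xo + \Delta^\top \eta) = P \Delta^\vee$, so \eqref{eq:correction} says exactly that $\Upsilon_\xo^\top \dot{\eta} = 0$.
Since $\eta$ is locally absolutely continuous and $\eta(0) = 0$, this holds almost everywhere if and only if $\Upsilon_\xo^\top \eta(t) = 0$ for all $t$.
By \eqref{eq:tangent}, the latter means that $\xo$ is a critical point of $V_t \vert_\calM$ for all $t$.
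\end{proof}

\begin{remark}
The dynamics of $H$ play no part in the proof, but they are needed to implement the observer.
Differentiating \eqref{eq:costate} along a general extremal and comparing the terms linear in $e - \xo$ recovers \cite[Corollary 3.4]{vgm},
\[
\dot{H} = -H \Delta - \Delta^\top H - H B_t Q_t^{-1} B_t^\top H + \bar{C}_t^\top R_t \bar{C}_t, \qquad H(0) = H_0.
\]
\end{remark}

\section{Example: Estimation on the Unit Circle}

This section marks the limits of Theorem \ref{thm:main} and is not used in its proof.
Take $\grpG = \mathbf{SO}(2)$ and $\xo = \xi_0 = (1,0)$, so that $\calM$ is the unit circle.
Let $U_t = 0$, $B_t = 0$, $Q_t = I_l$, and $\hat{X}(0) = C_t = R_t = H_0 = I_2$.
For any correction term, $\hat{X}^{-1} e$ is constant along every trajectory.
Hence, for $x \in \calM$,
\begin{align*}
V_t(\hat{X}(t) x)
&= \frac{1}{2} \vert x - \xo \vert^2 + \frac{1}{2} \int_0^t \vert y - x \vert^2 \, \td \tau
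= c(t) - \langle b(t), x \rangle, &
b(t) &:= \xo + \int_0^t y \, \td \tau,
\end{align*}
where $c(t)$ does not depend on $x$.
When $b(t) \neq 0$, the critical points in $x$ are the minimum $b / \vert b \vert$ and the maximum $-b / \vert b \vert$.

First, let $y \equiv -\xo$.
Then $\Delta \equiv 0$ solves \eqref{eq:correction}, whose right-hand side is $2 \Upsilon_\xo^\top \xo = 0$.
Here $\hat{X} \equiv I_2$ and $b(t) = (1-t) \xo$, so for $t > 1$ the origin is the strict \emph{maximum} of $V_t \vert_\calM$.
The discussion following \cite[Theorem 4.1]{vgm} describes the origin as the minimiser; that stronger assertion therefore needs further hypotheses.

Second, let $y = -\xo$ for $t \leq 1$ and $y = (0,1)$ for $t > 1$.
The critical points are $\pm(1,0)$ for $t < 1$ and $\pm(0,1)$ for $t > 1$, and the continuous curve $\hat{\xi}(t)$ cannot follow them across $t = 1$.
By Theorem \ref{thm:main}, no locally integrable $\Delta$ solves \eqref{eq:correction} on $[0,T)$ when $T > 1$.
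The existence of the correction term, which the statement in \cite{vgm} also presupposes, is thus not automatic.

\section{Conclusion}

This paper derives the critical point theorem of van Goor and Mahony from a linear differential equation and an expansion of the cost functional.
The gradient of the value function is the costate, and the correction equation is the tangential part of the condition $\dot{p} = H \dot{e}$ on the extremal through the origin.
The result holds on any interval $[0,T)$ on which a locally integrable correction term solves that equation.
Neither solvability for all time nor minimality of the critical point holds in general.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:costate}]
Let $w = (e, \mu, \nu)$ be an extremal with costate $p$, and let $w + \tilde{w}$ be any trajectory on $[0,t]$.
By \eqref{eq:error}, $\dot{\tilde{e}} = \Delta \tilde{e} + B \tilde{\mu}$ and $\tilde{\nu} = -\bar{C} \tilde{e}$, so
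\begin{align*}
\frac{\td}{\td \tau} \langle p, \tilde{e} \rangle
= \langle -\Delta^\top p - \bar{C}^\top R \nu, \tilde{e} \rangle + \langle p, \Delta \tilde{e} + B \tilde{\mu} \rangle
= \langle R \nu, \tilde{\nu} \rangle + \langle Q \mu, \tilde{\mu} \rangle.
\end{align*}
When $\calJ_t(w + \tilde{w})$ is expanded, these are the cross terms under the integral, and $\langle p(0), \tilde{e}(0) \rangle$ is the cross term of the initial cost.
Therefore
\begin{align}\label{eq:identity}
\calJ_t(w + \tilde{w}) = \calJ_t(w) + \langle p(t), \tilde{e}(t) \rangle + \calK_t(\tilde{w}),
\end{align}
where the quadratic form
$\calK_t(\tilde{w}) := \frac{1}{2} \vert \tilde{e}(0) \vert_{H_0}^2 + \frac{1}{2} \int_0^t ( \vert \tilde{\mu} \vert_Q^2 + \vert \tilde{\nu} \vert_R^2 ) \, \td \tau$
is positive for $\tilde{w} \neq 0$, because $\tilde{e}(0)$ and $\tilde{\mu}$ determine $\tilde{w}$.

Taking $\tilde{e}(t) = 0$ in \eqref{eq:identity} shows that an extremal is strictly cheaper than every other trajectory with the same end point.
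Hence $V_t(e(t)) = \calJ_t(w)$, and extremals with different initial values cannot share an end point.
Since \eqref{eq:extremal} is linear, the extremals have the form
\begin{align}\label{eq:affine}
e(t) &= E(t) e(0) + e_0(t), & p(t) &= F(t) e(0) + p_0(t),
\end{align}
with $E, F, e_0, p_0$ locally absolutely continuous.
The square matrix $E(t)$ is thus injective, hence invertible, and every point is reached at time $t$ by exactly one extremal.

Now let $w + \tilde{w}$ be the extremal ending at $e(t) + v$, where $v \in \R^m$.
Then $\tilde{w}$ is linear in $\tilde{e}(0) = E(t)^{-1} v$, and \eqref{eq:identity} reads
\[
V_t(e(t) + v) = V_t(e(t)) + \langle p(t), v \rangle + \calK_t(\tilde{w}),
\]
where the last term is a positive-definite quadratic form in $v$.
So $V_t$ is a quadratic polynomial with positive-definite Hessian and with gradient $p(t)$ at $e(t)$, which gives \eqref{eq:costate}.
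Finally, comparing \eqref{eq:costate} with \eqref{eq:affine} yields $H = F E^{-1}$ and $\eta = p_0 - H (e_0 - \xo)$, and these are locally absolutely continuous by Cramer's rule.
\end{proof}

\end{document}
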